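\documentclass[10pt,reqno]{amsart}
\usepackage[left=2.5cm,right=2.5cm,top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\U}{\mathrm U}
\newcommand{\Herm}{\mathrm{Herm}}
\newcommand{\dv}{\mathrm d}
\newcommand{\tr}{\mathrm{Tr}\,}
\newcommand{\He}{H_{\mathrm{eig}}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Ds}{\mathcal D_\infty}
\newcommand{\Dt}{\mathcal D_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Generating stable invariant ensembles with dependent eigenvectors]{Optimal rates of convergence when generating stable invariant Hermitian ensembles with dependent eigenvectors}
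\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kieburg and Zhang approximate a unitarily invariant $\alpha$-stable $N\times N$ Hermitian matrix by a sum of $m$ diagonal stable matrices conjugated by independent Haar unitaries, and obtain the rate $1/m$. We determine how far this can be improved when the unitaries, and convex weights attached to the summands, may have any joint law. Fix $N\ge2$ and $0<\alpha<2$, and put $d=N^2-N$. In the supremum norm, the best rate valid for all non-scalar ensembles is $m^{-1-(2\alpha+1)/d}$. In total variation it is the same for $\alpha>1/2$, but only $m^{-1-4\alpha/d}$ for $\alpha<1/2$. At $\alpha=1/2$ our total variation bounds differ by a logarithm. A single coupling of Haar unitaries with equal weights attains these rates along a sequence of $m$. For each symmetric non-scalar ensemble we also find its own best rate in the supremum norm, up to a power of $\log m$, in terms of a L\'evy measure and a regularised Vandermonde determinant.
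\end{abstract}

\maketitle

\section{Introduction}

A stable invariant ensemble is a law on Hermitian matrices that is preserved by unitary conjugation and, up to normalisation, by the addition of independent copies. These ensembles are heavy-tailed relatives of the Gaussian unitary ensemble. In contrast to heavy-tailed Wigner matrices~\cite{BAG}, they have dependent entries, and their densities are rarely explicit. Kieburg and Zhang classified them in~\cite{KZ21}, and in~\cite{KZ} they proposed to generate them by adding randomly rotated diagonal matrices. The present work asks for the limits of that method.

\subsection{Motivation}

There are two classical ways to approximate a stable random vector. One discretises the spectral measure~\cite{BNR,DN}, and the other uses the generalised central limit theorem~\cite{DN}. For the second, Li, Xu and Yang~\cite{LXY} showed that $m$ isotropic Pareto summands give a total variation error of exact order $m^{-\min(1,2/\alpha-1)}$.

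The construction of~\cite{KZ} is the sum $m^{-1/\alpha}\sum_{j\le m}U_jX_jU_j^\dagger$, with diagonal stable matrices $X_j$ and Haar unitaries $U_j$, all independent. Its density converges uniformly at the rate $1/m$, and no better rate holds for all spectral measures. In total variation, \cite{KZ} gives $O(m^{-\alpha/(N^2+\alpha)})$ and conjectures $O(1/m)$.

The independence of the $U_j$ is a choice, however. They serve as nodes of a quadrature rule for the Haar measure, and one is free to couple them. We shall see that $1/m$ can then be beaten for every ensemble and in both distances, without changing the law of any summand. We also prove lower bounds that hold for all couplings.

The closest earlier bounds of this kind come from the approximation of the Euclidean ball by sums of segments~\cite{BLM,BL,Mat}. That problem amounts to approximating the characteristic exponent of an isotropic Cauchy vector. For traceless $2\times2$ matrices and $\alpha=1$, our rate $m^{-5/2}$ is the square of the lower bound $m^{-5/4}$ of Bourgain, Lindenstrauss and Milman in $\R^3$. The general matrix problem has three further features. Each summand covers a whole commutative subspace, the spectral measure may charge orbits of different dimensions, and total variation can obey a different rate from the supremum norm.

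The results are stated in Sec.~\ref{s.pre} and the notation is fixed in Sec.~\ref{s.not}. Sec.~\ref{s.orb} contains geometric estimates. Upper bounds are proved in Sec.~\ref{s.up}, and lower bounds in Secs.~\ref{s.low} and~\ref{s.tv}. Sec.~\ref{s.end} lists what remains open.

\subsection{Preliminaries and results}\label{s.pre}

We identify vectors in $\R^N$ with diagonal matrices in $\Herm(N)$. We write $|X|$ for the Hilbert--Schmidt norm, $U\cdot X=UXU^\dagger$, and $\sigma$ for the Haar probability measure on $\U(N)$. Let
\[
\nu_\alpha(u)=|u|^\alpha\Big(1-i\,\mathrm{sgn}(u)\tan\frac{\pi\alpha}2\Big)\quad(\alpha\ne1),\qquad \nu_1(u)=|u|+\frac{2i}{\pi}u\log|u|.
\]

\begin{remark}[Notations and assumptions]\label{ass}\
\begin{enumerate}
\item We fix $N\ge2$ and $\alpha\in(0,2)$, and put $d=N^2-N$.
\item $\He$ is a permutation invariant probability measure on $\mathbb S^{N-1}$. It is \emph{non-scalar}, that is, not concentrated on multiples of $I_N$. The spectral measure $H$ is the law of $U\cdot r$ under $\sigma\otimes\He$. Its support spans a space $W$, which is $\Herm(N)$ or the subspace of traceless matrices. We call $H$ \emph{symmetric} if it is invariant under $R\mapsto-R$.
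\item The target $Y\in W$ has characteristic function $\exp(-\int\nu_\alpha(\tr RS)H(\dv R))$. The $X_j$ are independent diagonal matrices whose characteristic function is the same with $\He$ in place of $H$.
\item Positive constants $c,C$, and those implied by $O$ and $\asymp$, may depend on $N,\alpha,H$ but on nothing else unless indicated.
\end{enumerate}
\end{remark}

A \emph{scheme} with $m$ summands is a random family $(\lambda_j,U_j)_{j\le m}$, independent of the $X_j$, with $U_j\in\U(N)$, $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. Its joint law is arbitrary and may depend on $\alpha$ and $H$. It generates
\begin{equation}\label{Ym}
Y_m=\sum_{j=1}^m\lambda_j^{1/\alpha}\,U_jX_jU_j^\dagger+\ind_{\alpha=1}\frac{2t_0}{\pi}\sum_{j=1}^m\lambda_j\log\lambda_j\;I_N,\qquad t_0=\frac1N\int\tr r\;\He(\dv r).
\end{equation}
A scheme is \emph{balanced} if $\lambda_j=1/m$ and each $U_j$ is Haar distributed. The construction of~\cite{KZ} is the balanced scheme with independent $U_j$.

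Let $\Dt$ be the total variation distance between the laws of $Y_m$ and $Y$. Let $\Ds$ be the $L^\infty(W)$ distance between their densities, with $\Ds=\infty$ if $Y_m$ has no density.

\begin{theorem}[Best rates over all ensembles]\label{thmA}
Under the assumptions of Remark~\ref{ass}, let $r^*$ be the unit vector in the direction $(1,2,\dots,N)$.
\begin{enumerate}
\item There are an integer $q=q(N)$ and, for each $m=q(6k)^d$ with $k\in\mathbb N$, a balanced scheme that depends on neither $\alpha$ nor $H$, such that for every $\alpha$, every $H$ and all sufficiently large $k$,
\[
\Ds\le Cm^{-1-(2\alpha+1)/d},\qquad
\Dt\le C\begin{cases}m^{-1-(2\alpha+1)/d},&\alpha>1/2,\\ m^{-1-2/d}\log m,&\alpha=1/2,\\ m^{-1-4\alpha/d},&\alpha<1/2.\end{cases}
\]
\item If $\He$ is uniform on the permutations of $\pm r^*$, every scheme with $m\ge2$ summands satisfies
\[
\min(\Ds,\Dt)\ge c\,m^{-1-(2\alpha+1)/d}.
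\]
\item If $\alpha<1/2$ and $\He$ is uniform on the permutations of $r^*$, every scheme satisfies
\[
\Dt\ge c\,m^{-1-4\alpha/d}.
\]
\end{enumerate}
\end{theorem}

Adding summands of weight zero extends the bounds in (1) to all large $m$. Thus all the exponents are optimal in the sense of~\cite{KZ}: no larger one is valid for every spectral measure.

A given ensemble may allow a faster rate. Let
\[
\Lambda(A)=c_\alpha\int\He(\dv r)\int_0^\infty\ind_A(tr)\,t^{-1-\alpha}\dv t
\]
be the L\'evy measure of $X_1$, see~\cite[\S14]{Sato}. For real $m\ge2$ define
\begin{equation}\label{T}
V(y)=\prod_{a<b}\big(1+(y_a-y_b)^2\big),\qquad T(m)=\Lambda^{\otimes2}\big\{(x,y):|x-y|\le1,\ V(x)>m,\ V(y)>m\big\}.
\end{equation}

\begin{theorem}[Best rate for a given ensemble]\label{thmB}
Under the assumptions of Remark~\ref{ass}, put $\theta=(2\alpha+N)/(2N-2)$.
\begin{enumerate}
\item For all large $m$ there is a scheme with $\Ds\le C(\log m)^{(N-2)\theta}\,T(m)/m$. If $N>2\alpha+2$, it can be chosen balanced.
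\item If $H$ is symmetric, every scheme with $m\ge2$ summands has $\min(\Ds,\Dt)\ge c\,T(m)/m$.
\end{enumerate}
\end{theorem}

The proof loses no logarithm in the following cases.

\begin{corollary}\label{cor}
Let $H$ be symmetric, and let $E_m$ be the infimum of $\Ds$ over all schemes with $m$ summands. The following hold for large $m$.
\begin{enumerate}
\item If $\He$ has finite support, then $E_m\asymp m^{-1-(2\alpha+1)/d_H}$. Here $d_H$ is the largest orbit dimension $\#\{(a,b):r_a\ne r_b\}$ over $r\in\operatorname{supp}\He$. In particular, $d_H=2N-2$ when the diagonal entries of $X_1$ are independent.
\item If $\He$ has a bounded density on $\mathbb S^{N-1}$, as for the isotropic stable law on $\Herm(N)$, then $E_m\asymp m^{-1-(2\alpha+N)/d}$.
\end{enumerate}
For $N\ge4$ both rates are attained by balanced schemes.
\end{corollary}

\begin{remark}\
\begin{enumerate}
\item The transition at $\alpha=1/2$ has an informal explanation. A set of $m$ eigenbases resolves angles down to $h=m^{-1/d}$. An angle $h$ between two positive jumps moves the eigenvalues of their sum by order one once both jumps have size $h^{-2}$. Two such jumps occur in the same summand with probability of order $h^{4\alpha}/m$. Total variation detects this event, whereas the supremum norm hardly does, because the event is spread over a large volume.
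\item Several of our tools are borrowed. Stratification with local moment matching goes back to Haber~\cite{Haber} and was used for zonotopes in~\cite{BL}. Lower bounds from regions without nodes go back to Bakhvalov~\cite{Bakh}. Lemma~\ref{round} is a rounding argument in the manner of~\cite{BF,Ban}, and we claim no novelty for it. See~\cite{NSU} for related bounds on positive quadrature.
\end{enumerate}
\end{remark}

\subsection{Some notations}\label{s.not}

For a finite signed measure $\mu$ on $\U(N)$ let
\[
\psi_\mu(S)=\iint\nu_\alpha\big(\tr(U\cdot r)S\big)\,\He(\dv r)\,\mu(\dv U).
\]
Then $Y$ has characteristic function $e^{-\psi_\sigma}$, and $\re\psi_\sigma(S)\ge c|S|^\alpha$ on $W$. We encode a scheme by the random measure $\mu=\sum_j\lambda_j\delta_{U_j}$. Given $\mu$, the characteristic function of $Y_m$ is $e^{-\psi_\mu}$. For $\alpha=1$ this uses $\nu_1(\lambda u)=\lambda\nu_1(u)+\frac{2i}\pi u\lambda\log\lambda$ and $\int r\,\He(\dv r)=t_0I_N$. By the same identities, $\Delta_\mu=\psi_\mu-\psi_\sigma$ is positively homogeneous of degree $\alpha$ for every probability measure $\mu$, also when $\alpha=1$.

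The generator associated with $U\cdot X_1$ is
\[
L_U\phi(X)=b\,\partial_{I_N}\phi(X)+\int\big[\phi(X+U\cdot y)-\phi(X)-\ind_{|y|\le1}\partial_{U\cdot y}\phi(X)\big]\Lambda(\dv y).
\]
The drift is scalar by permutation invariance, and $b=0$ in the traceless case. We split
\[
L_U=L_U^0+L_U^1,\qquad L^1_U\phi(X)=\int_{|y|>1}\phi(X+U\cdot y)\,\Lambda(\dv y).
\]
If $\phi\in C_b^\infty$, then $L_U^0\phi$ is smooth in $U$, since for $|y|\le1$ the bracket and its $U$-derivatives are $O(|y|^2)$. We put $L_\mu=\int L_U\,\mu(\dv U)$, and likewise for $L^0$ and $L^1$. The operator $L_\mu$ multiplies $e^{i\tr XS}$ by $-\psi_\mu(S)$.

Fix a smooth radial probability density $\varphi$ supported in the unit ball of $\Herm(N)$. For a probability measure $\mu$ define
\begin{equation}\label{Q}
\Q(\mu)=\|L_{\mu-\sigma}\varphi\|^2_{L^2(\Herm(N))}=c\int_{S\in W,\,|S|=1}|\Delta_\mu(S)|^2\,\dv S.
\end{equation}
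The equality follows from Plancherel's theorem, as $\Delta_\mu$ is homogeneous and depends only on the projection of $S$ onto $W$. Finally, to \emph{rotate} a scheme is to replace every $U_j$ by $U_0U_j$, with one independent Haar unitary $U_0$.

\begin{lemma}\label{red}\
\begin{enumerate}
\item If a deterministic scheme $\mu$ satisfies
\begin{equation}\label{ell}
\re\psi_\mu\ge\tfrac12\re\psi_\sigma,
\end{equation}
then the rotated scheme has $\Ds\le C\Q(\mu)$. Condition~\eqref{ell} holds when $\Q(\mu)$ is small enough.
\item If $H$ is symmetric, every scheme has $\min(\Ds,\Dt)\ge c\,\E\Q(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By Taylor's formula,
\[
\big|e^{-\psi_\mu}-e^{-\psi_\sigma}+e^{-\psi_\sigma}\Delta_\mu\big|\le|\Delta_\mu|^2e^{-\re\psi_\sigma/2}.
\]
Rotation averages the characteristic function over conjugations of $S$, and this removes the linear term. Fourier inversion and~\eqref{Q} give the bound. The functions $\Delta_\mu$ are equicontinuous on the unit sphere of $W$. A small $L^2$ norm therefore forces a small supremum there, which gives~\eqref{ell}.

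(2) Now $\psi_\mu$ is real and homogeneous. With $F=\E e^{-\psi_\mu}-e^{-\psi_\sigma}$,
\[
\E\big(e^{-\psi_\mu(S)}-e^{-\psi_\sigma(S)}\big)^2=F(2^{1/\alpha}S)-2e^{-\psi_\sigma(S)}F(S).
\]
Multiply by $e^{-|S|^2}$ and integrate over $W$. By Parseval's identity the right side becomes $\E f(Y_m)-\E f(Y)$, where $f$ is a fixed linear combination of a Gaussian and of a Gaussian convolved with the law of $Y$. As $f\in L^1\cap L^\infty$, this is at most $C\min(\Ds,\Dt)$. For $|S|\le1$ both exponents lie in $[0,1]$, so there the left side is at least $e^{-2}\E\Delta_\mu(S)^2$.
\end{proof}

\section{Orbits and the L\'evy measure}\label{s.orb}

Up to constants, $V(y)$ counts the unit balls needed to cover the orbit $\U(N)\cdot y$.

\begin{lemma}\label{orb}
Let $y\in\R^N$ and $\eps>0$.
\begin{enumerate}
\item The $\eps$-neighbourhood of $\U(N)\cdot y$ in $\Herm(N)$ has volume $\asymp\eps^{N^2}V(y/\eps)$.
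\item $\sigma\{U:|U\cdot y-y|\le\eps\}\le C/V(y/\eps)$.
\item There is $\eps_0\in(0,1/2)$ such that, if $\eps\le\eps_0$ and $g\in\R^N$ has $|g_a-g_b|\ge1$ for all $a\ne b$, then $\U(N)$ is covered by at most $C\eps^{-d}V(g)$ sets of the form
\[
\big\{U_*e^\xi\Phi:\ \Phi\text{ diagonal unitary},\ \xi^\dagger=-\xi,\ \xi_{aa}=0,\ |[\xi,g]|\le2\eps\big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (1) we may take $\eps=1$ and $y$ ordered. By the Hoffman--Wielandt inequality, a matrix with ordered eigenvalues $x$ has distance $|x-y|$ from the orbit. By Weyl's integration formula, the volume is $c\int\prod_{a<b}(x_a-x_b)^2\dv x$, taken over ordered $x$ with $|x-y|\le1$. The integrand is at most $CV(y)$. It is at least $cV(y)$ when $x-y$ is itself ordered with gaps bounded below. This proves (1).

Comparing volumes, a maximal $\eps$-separated subset of the orbit has $\asymp V(y/\eps)$ points. The $\eps$-balls around a maximal $3\eps$-separated subset are disjoint and have equal orbital measure, which proves (2).

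Since $V(g/\eps)\le\eps^{-d}V(g)$, for (3) it suffices to show that any $U$ with $|U\cdot g-g|\le\eps$ lies in the stated set with $U_*=I_N$. The off-diagonal part of $U$ has norm at most $|[U,g]|\le\eps$. The inverse function theorem gives $U=e^\xi\Phi$ with $\xi_{aa}=0$ and $|\xi|\le C\eps$. Then $e^\xi\cdot g-g=\int_0^1e^{t\xi}\cdot[\xi,g]\,\dv t$ yields $(1-C\eps)|[\xi,g]|\le\eps$.
\end{proof}

For a measure $\rho$ on $\R^N$ put $J_s(\rho)=\rho^{\otimes2}\{|x-y|\le s\}$ and $J=J_1$, so that $T(m)=J(\Lambda|_{V>m})$. We have $J_s(\rho)\asymp\sum_B\rho(B)^2$, the sum running over a grid of cubes $B$ of diameter $s$. Hence
\begin{equation}\label{J}
J_s(\rho)\le Cs^NJ(\rho)\quad(s\ge1),\qquad J(\rho+\rho')\le C\big(J(\rho)+J(\rho')\big).
\end{equation}
Expanding the square, we also get for every $U$
\begin{equation}\label{ball}
\int_{\Herm(N)}\rho\{y:|X+U\cdot y|\le2\}^2\,\dv X\le CJ_4(\rho)\le CJ(\rho).
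\end{equation}
A unit ball meets each ray in length at most $2$, and $\Lambda\{|y|>t\}=Ct^{-\alpha}$. Therefore
\begin{equation}\label{tail}
J(\Lambda|_{|y|>t})\le Ct^{-2\alpha-1}.
\end{equation}
If $\He$ has a bounded density, then $\Lambda$ has a density $O(|y|^{-N-\alpha})$, and~\eqref{tail} improves to $Ct^{-2\alpha-N}$.

\begin{lemma}\label{reg}
We have $0<T(m)<\infty$, and for $M\ge m\ge2$,
\[
c\,(m/M)^{\theta}\,T(m)\le T(M)\le(m/M)^{2\alpha/d}\,T(m).
\]
If $\He$ has finite support, then $T(m)\asymp m^{-(2\alpha+1)/d_H}$. If it has a bounded density, then $T(m)\asymp m^{-(2\alpha+N)/d}$.
\end{lemma}

\begin{proof}
The set $\{V>m\}$ stays away from $0$ and has positive $\Lambda$-measure, so $0<T(m)<\infty$. By homogeneity, $J_s(\Lambda|_{sA})=s^{-2\alpha}J(\Lambda|_A)$.

Let $s\ge1$. From $V(sy)\le s^dV(y)$ we get $\{V>s^dm\}\subset s\{V>m\}$, and hence the upper bound. If $V(y)>2$, some gap between consecutive ordered entries of $y$ is at least $c$. At least $N-1$ pairs straddle this gap, so $V(sy)\ge c_1s^{2N-2}V(y)$ with $c_1\le1$. Choose $s$ with $c_1s^{2N-2}=M/m$. Then $s\{V>m\}\subset\{V>M\}$, and~\eqref{J} gives $T(m)\le Cs^{2\alpha+N}T(M)$.

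In the two special cases let $(d',\kappa)=(d_H,1)$ and $(d,N)$, respectively. On the support of $\Lambda$ we have $V(y)\le C(1+|y|)^{d'}$, so the upper bounds follow from~\eqref{tail} and its improvement. Conversely, $V(sr)\ge cs^{d'}$ for all $s>0$ and all $r$ in a subset of $\operatorname{supp}\He$ of positive measure. For $t=Cm^{1/d'}$, the corresponding points $sr$ with $t\le s\le2t$ lie in $\{V>m\}$, have $\Lambda$-measure $ct^{-\alpha}$, and meet $O(t^\kappa)$ grid cubes. The Cauchy--Schwarz inequality gives $T(m)\ge ct^{-2\alpha-\kappa}$.
\end{proof}

\section{Upper bound of the rate of convergence}\label{s.up}

By Lemma~\ref{red}, we need a good quadrature rule for the continuous map $v(U)=L_U\varphi$ with values in $L^2(\Herm(N))$. We first construct rules adapted to $H$, and then the scheme of Theorem~\ref{thmA}.

\subsection{Finite-dimensional approximation}

A \emph{gauge} is a measurable map $g:\{|y|>1\}\to\R^N$ such that $|g_a(y)-g_b(y)|\ge1+|y_a-y_b|$ for $a\ne b$.

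\begin{lemma}\label{width}
Let $g$ be a gauge. Let $\Theta>0$ be a non-increasing function with
\[
J\big(\Lambda|_{|y|>1,\,V(g(y))>x}\big)\le\Theta(x)\le C\,\Theta(2x)\qquad(x\ge1).
\]
Let $A,D\ge1$. Suppose that, off a $\Lambda$-null set and for each $x\le D$, the gauge takes at most $A$ values with $x/2<V(g)\le x$. Then all $v(U)$ lie within distance $C\Theta(D)^{1/2}$ of one subspace of dimension at most $CAD$.
\end{lemma}

\begin{proof}
Fix a large integer $\ell$. For each value $g$ with $V(g)\le D$, take the covering of Lemma~\ref{orb}(3) with $\eps=\eps_0(V(g)/D)^{1/(2d)}$. It has at most $C\sqrt{DV(g)}$ members, so all these coverings together have at most $CAD$.

Let $U=U_*e^\xi\Phi$ lie in such a member, and let $g(y)=g$. Then $|\xi|$ and $|[\xi,y]|$ are at most $2\eps$. For $k\ge1$, the $k$-th derivative of $t\mapsto e^{t\xi}\cdot y$ is thus $O(\eps^k)$, and this curve has length at most $1$ on $[0,1]$. Consequently $\varphi(X+U\cdot y)$ differs from its Taylor polynomial of degree $\ell-1$ in $\xi$ by at most $C\eps^\ell\ind_{|X+U\cdot y|\le2}$. Integrate over $\{g(y)=g\}$ against $\Lambda$. The resulting polynomial has $O(1)$ coefficients in $L^2$, and we put them into the subspace.

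Approximate $L_U^1\varphi$ by the sum of these polynomials, dropping all $y$ with $V(g(y))>D$. Group the other $y$ according to $2^{-j}D<V(g(y))\le2^{1-j}D$, noting that $V(g)\ge2$. By~\eqref{ball} the error is at most
\[
C\sum_{j\ge0,\ 2^j\le D}2^{-j\ell/(2d)}\,\Theta(2^{-j}D)^{1/2}\le C\Theta(D)^{1/2},
\]
provided $\ell$ is large in terms of the doubling constant of $\Theta$. For the smooth part $L_U^0\varphi$, use Taylor polynomials on the covering with $g=(1,\dots,N)$ and $\eps=\eps_0D^{-1/d}$. This adds $O(D)$ dimensions and an error $CD^{-\ell/d}\le C\Theta(D)^{1/2}$.
\end{proof}

Call a function $\omega>0$ \emph{admissible} if, for every integer $D\ge1$, all $v(U)$ lie within $\omega(D)$ of one subspace of dimension less than $D$.

\begin{lemma}\label{adm}
The function given by $\omega(D)^2=C(\log2D)^{(N-2)\theta}\,T(2D)$ is admissible. If $\He$ has finite support or a bounded density, the logarithm may be omitted.
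\end{lemma}

\begin{proof}
Order the entries of $y$, breaking ties by index. Define $g(y)$ to have the same order and smallest entry $0$, with each consecutive gap $u$ of $y$ replaced by $1+u$ rounded up to a power of $2$. This is a gauge with $V(g(y))\asymp V(y)$, so by Lemma~\ref{reg} we may take $\Theta(x)=CT(2x)$.

Doubling one consecutive gap multiplies $V(g)$ by more than $2$. A value with $x/2<V(g)\le x$ is therefore determined by its order and $N-2$ of its gaps, and we may take $A=C(\log2D)^{N-2}$. Apply Lemma~\ref{width} with $cD/(\log2D)^{N-2}$ in place of $D$, and use Lemma~\ref{reg}. This gives the first claim, small $D$ being absorbed into $C$.

Along a ray the gaps of $g$ can only grow. For finite support we may thus take $A=\#\operatorname{supp}\He$. For a bounded density, use instead the gauge $g(y)=2^{k+2}(1,\dots,N)$ on $2^{k-1}<|y|\le2^k$. It allows $A=1$ and, by the improved form of~\eqref{tail}, $\Theta(x)=Cx^{-(2\alpha+N)/d}\asymp T(2x)$.
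\end{proof}

\subsection{Proof of Theorem~\ref{thmB} statement (1)}\label{s.round}

\begin{lemma}\label{round}
Let $v_1,\dots,v_M$ be vectors in a real Hilbert space, all within distance $\omega>0$ of a subspace of dimension less than $D$. Let $\lambda^0\in[0,a]^M$. Then there is $\lambda\in[0,a]^M$ with the same sum, with fewer than $2D$ entries in $(0,a)$, and with
\[
\Big\|\sum_j(\lambda_j-\lambda^0_j)v_j\Big\|^2\le3\omega^2a\sum_j\lambda_j^0.
\]
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto the subspace, and $u_j=v_j-Pv_j$. Consider the $\lambda\in[0,a]^M$ for which $\sum\lambda_j$ and $\sum\lambda_jPv_j$ have the same values as for $\lambda^0$. These are at most $D$ linear equations. Among such $\lambda$, minimise
\[
F(\lambda)=\Big\|\sum_j(\lambda_j-\lambda_j^0)u_j\Big\|^2-3\omega^2\sum_j\lambda_j^2.
\]
Suppose a minimiser has $k\ge2D$ entries in $(0,a)$. The directions $z$ supported on these entries and preserving the equations form a space of dimension at least $k/2$. On it, the form $\|\sum z_ju_j\|^2$ has trace at most $k\omega^2$, so it is at most $2\omega^2$ at some unit vector $z$. Then $F$ is strictly concave along $z$, a contradiction. The estimate follows from $F(\lambda)\le F(\lambda^0)\le0$.
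\end{proof}

Let $\omega$ be admissible. As $v$ is continuous, we can start from a finitely supported probability measure whose weights and whose value of $\Q$ are as small as we wish. Apply Lemma~\ref{round} with $D=\lfloor m/3\rfloor$ and $a=1/D$. At most $D$ weights equal $a$, so we obtain a probability measure $\mu$ with at most $m$ atoms and
\begin{equation}\label{weighted}
\Q(\mu)\le C\,\omega(\lfloor m/3\rfloor)^2/m.
\end{equation}

For equal weights take $a=1/m$. Let $D$ run downwards through the powers of $2$ not exceeding $m$, and at each step apply the lemma to the weights that are still in $(0,a)$. Their sum before the step is at most $4D/m$. After the step $D=1$ at most one weight lies in $(0,a)$. Since the total is $1=ma$, there is in fact none. Thus $\mu$ has $m$ atoms of weight $1/m$, and the triangle inequality gives
\begin{equation}\label{equal}
\Q(\mu)^{1/2}\le\frac Cm\sum_{k\ge0,\ 2^k\le m}2^{k/2}\omega(2^k).
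\end{equation}

Insert Lemma~\ref{adm} into~\eqref{weighted}, and use Lemmas~\ref{reg} and~\ref{red}(1). This proves the bound in Theorem~\ref{thmB}(1) and the upper bounds in Corollary~\ref{cor}.

If $N>2\alpha+2$, then $\theta<1$. Since $T(2^{k+1})\le C(m/2^k)^\theta T(m)$, the sum in~\eqref{equal} is then bounded by a geometric series and gives the same result. The rotated scheme is balanced. In Corollary~\ref{cor} the same argument applies for $N\ge4$, because $(2\alpha+1)/d_H<1$ and $(2\alpha+N)/d<1$. \qed

\subsection{A stratified scheme}\label{s.strat}

Both $\psi_\mu$ and $L_\mu$ depend only on the image of $\mu$ in the flag manifold $\mathcal M=\U(N)/\U(1)^N$, which has dimension $d$. There are smooth maps $\Psi_1,\dots,\Psi_q:[0,1]^d\to\U(N)$ such that
\[
\bar\mu=\frac1q\sum_{l=1}^q(\Psi_l)_*\mathrm{Leb}
\]
has the same image in $\mathcal M$ as $\sigma$. We construct them as follows.

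Triangulate $\mathcal M$ smoothly~\cite{Mun}, and cut each simplex into $d+1$ cubes according to the largest barycentric coordinate. Choose a smooth positive probability density giving all cubes equal mass. By Moser's theorem~\cite{Moser}, two smooth positive probability densities on a closed connected oriented manifold are related by a diffeomorphism. We may therefore assume that this density is the invariant one. Reparametrise each cube by successive conditional distribution functions, which makes the density on it constant. Finally lift to $\U(N)$, which is possible because cubes are contractible.

Cut each cube into $k^d$ cells of side $h=1/k$. In a cell with centre $z_0$, draw independent uniform points $\chi^1,\dots,\chi^d\in\mathbb S^2$ and take the $6^d$ nodes
\[
z_0+\tfrac h2\big(\pm\chi^1_{j_1},\dots,\pm\chi^d_{j_d}\big),\qquad j_1,\dots,j_d\in\{1,2,3\}.
\]
Do this independently in all cells. Map the nodes to $\U(N)$, give each the weight $1/m$, where $m=q(6k)^d$, and rotate. This is the balanced scheme of Theorem~\ref{thmA}(1).

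Number the cells by $n$. Let $\mu_n$ be the part of the unrotated scheme $\mu$ that comes from cell $n$, and put $\bar\mu_n=\E\mu_n$ and $\gamma_n=\mu_n-\bar\mu_n$. The coordinates of a uniform point on $\mathbb S^2$ are uniform on $[-1,1]$, and their squares add up to $1$. It follows that $\sum_n\bar\mu_n=\bar\mu$ and that
\begin{equation}\label{cubic}
\gamma_n\text{ annihilates all polynomials of degree at most $3$ in the cell coordinate $z$.}
\end{equation}
The $\gamma_n$ are independent and centred, with total variation $O(1/m)$. By uniform continuity, for large $m$ condition~\eqref{ell} holds for every positive measure with the same cell masses as $\bar\mu$, even after two cells are removed.

We first bound the supremum norm. For $t\ge1$, consider the part of $L_U^1\varphi$ that comes from $t<|y|\le2t$. By~\eqref{ball} and~\eqref{tail}, its $z$-derivatives of order $j\le4$ have $L^2$ norm $O(t^{j-\alpha-1/2})$. Using~\eqref{cubic},
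\[
\|L_{\gamma_n}\varphi\|_2\le\frac Cm\Big(h^4+\sum_{t=1,2,4,\dots}\min\{1,(ht)^4\}\,t^{-\alpha-1/2}\Big)\le\frac Cm\,h^{\alpha+1/2}.
\]
Hence $\E\Q(\mu)=\sum_n\E\|L_{\gamma_n}\varphi\|_2^2\le Ch^{2\alpha+1}/m$. Since $h\asymp m^{-1/d}$, averaging Lemma~\ref{red}(1) over $\mu$ proves the bound on $\Ds$ in Theorem~\ref{thmA}(1).

\subsection{Total variation estimate}

Let $\Omega(h)=h^{\min(2\alpha+1,4\alpha)}$ for $\alpha\ne1/2$, and $\Omega(h)=h^2\log(1/h)$ for $\alpha=1/2$. The main step concerns two jumps from the same cell, and it relies on unitary invariance.

\begin{lemma}\label{two}
Let $\phi\in C_b^\infty(W)$ be unitarily invariant. For small $h$ we have $|L_{\gamma_n}^2\phi(0)|\le Cm^{-2}\Omega(h)$, where $C$ depends on $\phi$ only through a bound on $\|\phi\|_{C^j}$ for some fixed $j$.
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_n$, and let $U,U'$ have cell coordinates $z,z'$. By~\eqref{cubic}, $\gamma\otimes\gamma$ annihilates polynomials of total degree at most $7$ in $(z,z')$. By invariance,
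\[
L_U^0(L^0_{U'}+2L^1_{U'})\phi(0)=L^0_{U'^\dagger U}(L^0_{I_N}+2L^1_{I_N})\phi(0).
\]
This has bounded derivatives in $(z,z')$, so it contributes $O(m^{-2}h^8)$. By symmetry, it remains to integrate
\[
K(y,y')=\iint\phi(U'^\dagger U\cdot y+y')\,\gamma(\dv U)\gamma(\dv U')
\]
against $\Lambda^{\otimes2}$ over $1<|y|\le|y'|$. Put
\[
x=y+y',\qquad u=\max\Big\{1,\ \max_{a\ne b}\frac{|y_a-y_b|}{1+|x_a-x_b|}\Big\}\le2|y|,\qquad\zeta=u|y|.
\]
We claim that
\begin{equation}\label{K}
|K(y,y')|\le Cm^{-2}\min\{1,(h^2\zeta)^4\}.
\end{equation}

Write $U'^\dagger U=e^\xi$, where $\xi(z,z')=O(h)$ is anti-Hermitian and has bounded derivatives. As in first-order perturbation theory, let $\eta_{ab}=\xi_{ab}(y_a-y_b)/(x_a-x_b)$ if $|x_a-x_b|\ge1$, and $\eta_{ab}=0$ otherwise. Then $\eta$ is anti-Hermitian, so
\[
\phi(e^\xi\cdot y+y')=\phi(x+Z(\xi)),\qquad Z(\xi)=e^{-\eta}\big(e^\xi ye^{-\xi}+y'\big)e^\eta-x.
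\]
The map $Z$ extends to an entire function of the complex matrix $\xi$. For $|\xi|\le\zeta^{-1/2}$ we have $|\eta|\le2u|\xi|\le3$ and $|[\eta,x]|\le|[\xi,y]|\le2|\xi||y|$. Therefore
\[
Z(\xi)=[\xi,y]-[\eta,x]+O\big(|\xi|^2|y|+|\eta||\xi||y|\big)=[\xi,y]-[\eta,x]+O(1).
\]
The two commutators cancel except in the entries with $|x_a-x_b|<1$. There $|y_a-y_b|\le2u$, so these entries are $O(1)$ too. Thus $Z$ is bounded by a constant on the complex ball of radius $\zeta^{-1/2}$. If $h^2\zeta$ is small, Cauchy's estimates show that the eighth derivatives of $\phi(x+Z(\xi(z,z')))$ are $O(\zeta^4)$, and~\eqref{K} follows. Otherwise~\eqref{K} is trivial.

Next let $\mathcal L(t)=\Lambda^{\otimes2}\{1<|y|\le|y'|,\ \zeta>t\}$, which is a bounded function. Take $t\ge2$. The part $|y|\ge t/2$ has measure $O(t^{-2\alpha})$. If $|y|<t/2$ and $\zeta>t$, then $|y|>\sqrt{t/2}$, and for some $a\ne b$,
\[
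|(y_a-y_b)+(y_a'-y_b')|<|y_a-y_b|\,|y|/t.
\]
On each ray this confines $|y'|$ to an interval with endpoints $s_0(1\pm|y|/t)$ for some $s_0>0$. As $|y'|\ge|y|$, these $y'$ have $\Lambda$-measure at most $C|y|^{1-\alpha}/t$. Hence
\[
\mathcal L(t)\le Ct^{-2\alpha}+\frac Ct\int_{\sqrt{t/2}}^{t/2}s^{-2\alpha}\dv s\le C\,\Omega(t^{-1/2}).
\]
The integral of~\eqref{K} is at most $Cm^{-2}h^8\int_0^{h^{-2}}t^3\mathcal L(t)\,\dv t\le Cm^{-2}\Omega(h)$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thmA} statement (1)]
For a finite positive measure $\mu$, let $Y_\mu\in W$ have characteristic function $e^{-\psi_\mu}$, and put $P_\mu f(X)=\E f(X+Y_\mu)$. These operators are contractions of each $C^j_b(W)$. They commute with each other and with the generators. On $C_b^\infty(W)$ we have $\partial_sP_{\mu+s\gamma}=L_\gamma P_{\mu+s\gamma}$ as long as $\mu+s\gamma\ge0$.

We need two bounds. First, if $\mu$ has mass at most $1$ and satisfies~\eqref{ell}, then
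\begin{equation}\label{smooth}
\|P_\mu f\|_{C^j}\le C_j\|f\|_\infty.
\end{equation}
To see this, remove the jumps of size greater than $1$, as in~\cite{SSW}. The remaining exponent has real part at least $c|S|^\alpha-C$, and its derivatives grow at most polynomially, uniformly in $\mu$. The corresponding densities are therefore bounded in Schwartz space, which gives~\eqref{smooth}.

Second, the integrand defining $L_U\phi$ has second $z$-derivatives $O(|y|^2\|\phi\|_{C^4})$. By~\eqref{cubic},
\begin{equation}\label{one}
\|L_{\gamma_n}\phi\|_{C^j}\le\frac{C_j}m\|\phi\|_{C^{j+4}}\int\min\{1,h^2|y|^2\}\Lambda(\dv y)\le C_j\frac{h^\alpha}m\|\phi\|_{C^{j+4}}.
\end{equation}

The laws of $Y_m$ and $Y$ are invariant. It thus suffices to test against invariant $f$ with $|f|\le1$, and for these the rotation can be ignored. With $A_n=\E P_{\mu_n}$ and $B_n=P_{\bar\mu_n}$ we have
\[
\E f(Y_m)-\E f(Y)=\Big(\prod_nA_n-\prod_nB_n\Big)f(0),\qquad A_n-B_n=\int_0^1(1-s)\,\E L_{\gamma_n}^2P_{\bar\mu_n+s\gamma_n}\dv s,
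\]
where the second identity uses $\E\gamma_n=0$. Lindeberg's telescoping, applied twice, gives
\[
\prod_nA_n-\prod_nB_n=\sum_n(A_n-B_n)\prod_{l\ne n}B_l+\sum_{l<n}(A_n-B_n)(A_l-B_l)\Pi_{l,n}.
\]
Here $\Pi_{l,n}$ contains one factor $A$ or $B$ for each of the other cells, so it obeys~\eqref{smooth}. By~\eqref{one}, the double sum contributes $O(m^{-2}h^{4\alpha})$.

The $n$-th term of the first sum is $\int_0^1(1-s)\E L^2_{\gamma_n}P_{\bar\mu+s\gamma_n}\dv s$. Replacing $P_{\bar\mu+s\gamma_n}$ by $P_{\bar\mu}=P_\sigma$ costs $O(m^{-3}h^{3\alpha})$, again by~\eqref{smooth} and~\eqref{one}. Altogether,
\[
\E f(Y_m)-\E f(Y)=\frac12\sum_n\E L_{\gamma_n}^2P_\sigma f(0)+O(m^{-2}h^{3\alpha}).
\]
Lemma~\ref{two} applies to $\phi=P_\sigma f$. Since $h^{3\alpha}/m\le Ch^{3\alpha+2}\le C\Omega(h)$, we obtain $\Dt\le C\Omega(h)/m$.
\end{proof}

\section{Proof of Theorem~\ref{thmB} statement (2)}\label{s.low}

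By Lemma~\ref{red}(2), it suffices to prove $\Q(\mu)\ge cT(m)/m$ for every probability measure $\mu=\sum_{j\le m}\lambda_j\delta_{U_j}$. The idea is that $m$ commutative subspaces miss most of any orbit with $V(y)\gg m$.

Let $\mathcal A=\bigcup_jU_j\cdot\R^N$. Suppose that $U\cdot y$ is within distance $2$ of a diagonal matrix. By the Hoffman--Wielandt inequality, it is then within distance $4$ of a permutation of $y$. Lemma~\ref{orb}(2) gives
\[
\sigma\{U:\operatorname{dist}(U\cdot y,\mathcal A)\le2\}\le Cm/V(y).
\]
Choose $M=C_1m$, with $C_1\ge1$, so that this is at most $1/2$ when $V(y)>M$. Let $\rho$ be the restriction of $\Lambda$ to $\{M<V\le C_2M\}$. By~\eqref{J} and Lemma~\ref{reg},
\[
T(M)\le CJ(\rho)+CC_2^{-2\alpha/d}\,T(M).
\]
For a large constant $C_2$ we get $J(\rho)\ge cT(M)\ge cT(m)$.

For each grid cube $B$ of diameter $1$ with $\rho(B)>0$, define
\[
\phi_B(X)=\int_B\rho(\dv y)\int\sigma(\dv U)\,\varphi(X+U\cdot y)\,\ind_{\operatorname{dist}(U\cdot y,\mathcal A)>2}.
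\]
Its integral is at least $\rho(B)/2$. Its support has volume at most $Cm$ by Lemma~\ref{orb}(1). Hence $\|\phi_B\|_2^2\ge c\rho(B)^2/m$.

If some $\phi_B(X)$ is positive, then $X$ has distance greater than $1$ from $\mathcal A=-\mathcal A$, and in particular $|X|>1$. At such a point $L_\mu\varphi(X)=0$, while
\[
L_\sigma\varphi(X)=\iint\varphi(X+U\cdot y)\,\Lambda(\dv y)\sigma(\dv U)\ge\sum_B\phi_B(X).
\]
Since the $\phi_B$ are non-negative,
\[
\Q(\mu)\ge\sum_B\|\phi_B\|_2^2\ge cJ(\rho)/m\ge cT(m)/m.
\]
This proves Theorem~\ref{thmB}(2). With Lemma~\ref{reg}, it also proves Theorem~\ref{thmA}(2) and the lower bounds in Corollary~\ref{cor}. \qed

\section{Proof of Theorem~\ref{thmA} statement (3)}\label{s.tv}

Now $\alpha<1/2$, and $H$ is the invariant probability measure on the orbit $\mathcal O=\U(N)\cdot r^*$. Given the scheme, $Y_m$ is stable, and its spectral measure $G$ is a probability measure on $\mathcal O$ with at most $N!\,m$ atoms. We construct one bounded function whose expectation under every such law exceeds that under the target by $cm^{-1-4\alpha/d}$. Averaging over the scheme then proves the claim.

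\subsection{An energy of the spectral measure}

Put $\gamma=G-H$ and
\[
e_k=\Big\|\int R^{\otimes k}\gamma(\dv R)\Big\|,\qquad\mathcal N=\sum_{k\ge1}k^{-1-2\alpha}e_k^2,
\]
with the Hilbert norm on tensors. Note that $e_0=0$ and $e_k\le2$. By invariance, $\int(\tr RR')^kH(\dv R')$ is constant on $\mathcal O$, so
\[
e_k^2=\iint(\tr RR')^k\,G(\dv R)G(\dv R')-\iint(\tr RR')^k\,H(\dv R)H(\dv R').
\]
On $\mathcal O$ we have $0\le\tr RR'\le e^{-|R-R'|^2/2}$. The first integral is thus at least its diagonal part, which is at least $1/(N!\,m)$. The second is $O(k^{-d/2})$ by Lemma~\ref{orb}(2). Therefore $e_k^2\ge c/m$ for $k\ge Cm^{2/d}$, and
\begin{equation}\label{N}
\mathcal N\ge c\,m^{-1-4\alpha/d}.
\end{equation}

\subsection{The test function}

Let $\tau(X)=\tr X/\tr r^*$. The convex cone $\{|X|\le\tau(X)\}$ contains $\mathcal O$, on which $|R|=\tau(R)=1$. On this cone define
\[
f(X)=\exp\big(-\tau(X)+|X|^2/\tau(X)\big),\qquad f(0)=1.
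\]
This function is invariant and Lipschitz, and takes values in $[0,1]$.

For $s\in[0,1]$ let $Z_s$ be stable with spectral measure $H+s\gamma$. Since $\alpha<1$, it is the sum $\sum_jt_jR_j$ over a Poisson process of intensity $c_\alpha t^{-1-\alpha}\dv t\,(H+s\gamma)(\dv R)$. It therefore lies in the cone. Moreover, $\tau(Z_s)=\sum_jt_j$ has a one-sided stable law that depends on neither $s$ nor $G$, and its density is at most $C\tau^{-1-\alpha}$, see~\cite[\S14]{Sato}.

Let $F(s)=\E f(\eps Z_s)$, with a small constant $\eps>0$ to be chosen. Then
\begin{equation}\label{taylor}
F(1)-F(0)=c_\alpha^2\eps^{2\alpha}\int_0^1(1-s)\,\E\,\Gamma(\eps Z_s)\,\dv s,
\end{equation}
where
\[
\Gamma(X)=\int_0^\infty\!\!\int_0^\infty\frac{\dv t\,\dv t'}{(tt')^{1+\alpha}}\iint f(X+tR+t'R')\,\gamma(\dv R)\gamma(\dv R').
\]
Indeed, if the jumps below a positive cutoff are removed, this is Taylor's formula for a compound Poisson law. Its linear term vanishes, because $\E f(\eps Z_0+tR)$ is constant in $R\in\mathcal O$ and $\gamma(\mathcal O)=0$. The inner double integral in $\Gamma$ is $O(\min\{1,t,t'\})$. This is integrable against $(tt')^{-1-\alpha}$ since $2\alpha<1$, so dominated convergence removes the cutoff.

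To expand $\Gamma(X)$, write $X=\tau\bar R$ with $\tau=\tau(X)>0$ and $|\bar R|\le1$. Put $\Sigma=t+t'+\tau$. Let $K_0,K_1,K_2$ be independent Poisson variables with means
\[
a_0=2tt'/\Sigma,\qquad a_1=2t\tau/\Sigma,\qquad a_2=2t'\tau/\Sigma.
\]
Since $\Sigma-(t^2+t'^2+\tau^2)/\Sigma=a_0+a_1+a_2$, expanding the square in the definition of $f$ gives
\[
f(X+tR+t'R')=e^{-\tau^2(1-|\bar R|^2)/\Sigma}\;\E\big[(\tr RR')^{K_0}(\tr R\bar R)^{K_1}(\tr R'\bar R)^{K_2}\big].
\]
The prefactor lies in $[e^{-\tau},1]$, and $a_1+a_2\le2\tau$. Integrated against $\gamma\otimes\gamma$, the product in brackets equals $e_{K_0}^2$ if $K_1=K_2=0$. In all cases the result has modulus at most $e_{K_0+K_1}e_{K_0+K_2}$, by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{split}
\Gamma(X)\ge e^{-3\tau}\Gamma_0(\tau)-\Gamma_1(\tau),
\end{equation}
with the non-negative functions
\[
\Gamma_0(\tau)=\iint\frac{\E e_{K_0}^2}{(tt')^{1+\alpha}}\,\dv t\,\dv t',\qquad
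\Gamma_1(\tau)=\iint\frac{\E[e_{K_0+K_1}e_{K_0+K_2};\,K_1+K_2\ge1]}{(tt')^{1+\alpha}}\,\dv t\,\dv t'.
\]

\subsection{Comparing the two terms and finishing the proof}

\begin{lemma}\label{schur}
We have $\Gamma_0(\tau)\ge c\,\mathcal N$ for $\tau\le1$, and $\int_0^\infty\Gamma_1(\tau)\tau^{-1-\alpha}\dv\tau\le C\mathcal N$.
\end{lemma}

\begin{proof}
Let $\tau\le1$, $k\ge1$ and $t'\in[4k,8k]$. As $t$ runs from $0$ to $4k$, the mean $a_0$ increases from $0$ to at least $2k$, with slope at most $2$. So $a_0\in[k,k+\sqrt k]$ on a $t$-interval of length at least $\sqrt k/2$, and there $\Prob(K_0=k)\ge c/\sqrt k$. The coefficient of $e_k^2$ in $\Gamma_0(\tau)$ is therefore at least $ck^{-1-2\alpha}$.

For the second claim let $\beta=3\alpha/2$. For $p,p'\ge1$ we have $2e_pe_{p'}\le e_p^2(p'/p)^\beta+e_{p'}^2(p/p')^\beta$. By the symmetry $t\leftrightarrow t'$, the integral is at most $\sum_{p\ge1}e_p^2p^{-\beta}B_p$, where
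\[
B_p=\iiint\frac{\E[(K_0+K_2)^\beta;\ K_0+K_1=p,\ K_1+K_2\ge1]}{(tt'\tau)^{1+\alpha}}\,\dv t\,\dv t'\dv\tau.
\]
It remains to show that $B_p\le Cp^{\beta-1-2\alpha}$.

Substitute $t'=x\vartheta$ and $\tau=x(1-\vartheta)$. The measure becomes
\[
t^{-1-\alpha}x^{-1-2\alpha}\big(\vartheta(1-\vartheta)\big)^{-1-\alpha}\,\dv t\,\dv x\,\dv\vartheta.
\]
The variable $K_0+K_1$ is Poisson with mean $a=2tx/(t+x)$, which does not depend on $\vartheta$. Given $K_0+K_1=p$, the variable $K_0$ is binomial with parameters $(p,\vartheta)$, and $K_2$ is independent of it with mean at most $2x\vartheta(1-\vartheta)$. Since $\beta<1$, the conditional expectation of $(K_0+K_2)^\beta\ind_{K_1+K_2\ge1}$ is at most
\begin{multline*}
\E[K_0^\beta;K_1\ge1]+p^\beta\,\Prob(K_2\ge1)+\E K_2^\beta\\
\le\ind_{p\ge2}\,p^\beta\min\{\vartheta^\beta,p(1-\vartheta)\}+p^\beta\min\{1,2x\vartheta(1-\vartheta)\}+\big(2x\vartheta(1-\vartheta)\big)^\beta.
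\end{multline*}
As $\alpha<\beta<1$, integration in $\vartheta$ gives at most $C(\ind_{p\ge2}\,p^{\beta+\alpha}+p^\beta x^\alpha+x^\beta)$.

Let $\kappa\in\{0,\alpha,\beta\}$. By homogeneity, the measure $t^{-1-\alpha}x^{\kappa-1-2\alpha}\dv t\,\dv x$ gives the set $\{a>u\}$ mass $Cu^{\kappa-3\alpha}$. This mass is finite because $\kappa<2\alpha$ and $a\le2\min(t,x)$. Therefore
\[
\iint t^{-1-\alpha}x^{\kappa-1-2\alpha}\frac{e^{-a}a^p}{p!}\,\dv t\,\dv x=\frac C{p!}\int_0^\infty a^{p+\kappa-3\alpha-1}e^{-a}\dv a\le Cp^{\kappa-1-3\alpha},
\]
provided $p>3\alpha-\kappa$. Since $\alpha<1/2$, this condition holds for $p\ge2$ when $\kappa=0$, and for $p\ge1$ in the other two cases. Adding the three terms gives the required bound on $B_p$.
\end{proof}

The density of $\tau(\eps Z_s)$ is at most $C\eps^\alpha\tau^{-1-\alpha}$, and $\Prob(\tau(\eps Z_s)\le1)\ge1/2$ for small $\eps$. By~\eqref{split} and Lemma~\ref{schur},
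\[
\E\,\Gamma(\eps Z_s)\ge(c-C\eps^\alpha)\,\mathcal N,
\]
with constants that do not depend on $s$, $\eps$, $m$ or $G$. Fix $\eps$ so that $C\eps^\alpha\le c/2$. Then~\eqref{taylor} and~\eqref{N} give $F(1)-F(0)\ge cm^{-1-4\alpha/d}$ for every $G$. Averaging over the scheme,
\[
\Dt\ge\E f(\eps Y_m)-\E f(\eps Y)\ge c\,m^{-1-4\alpha/d}.
\]
This completes the proof of Theorem~\ref{thmA}. \qed

\section{Concluding remarks}\label{s.end}

The rate $1/m$ of~\cite{KZ} is caused by the independence of the unitaries, since a coupling with the same Haar marginals gains a power of $m$. Theorem~\ref{thmA} identifies the largest gain available for all ensembles. For $\alpha<1/2$, the ensemble in its statement (3) can be approximated strictly faster in the supremum norm than any scheme can approximate it in total variation. This does not bear on the conjecture of~\cite{KZ} that the two rates agree for independent unitaries, which we have not addressed.

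The restriction $\alpha<2$ is needed for the lower bounds. For $\alpha=2$ the exponents $\psi_{\delta_U}$ are quadratic forms and so span a finite-dimensional space. Carath\'eodory's theorem then gives an exact scheme with finitely many summands.

Several questions remain open. We do not know whether the logarithm at $\alpha=1/2$ in Theorem~\ref{thmA} is necessary, nor whether any logarithm is needed in Theorem~\ref{thmB} for $N\ge3$. We have not determined the best rate of an individual non-symmetric ensemble in the supremum norm. There $\Delta_\mu$ is complex, and the proof of Lemma~\ref{red}(2) loses its positivity. Finally, all results count summands at fixed $N$. We have tracked neither the growth of the constants with $N$ nor the cost of constructing the unitaries.

\end{document}
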